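\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Testable Global Faithfulness: Higher-Order Explanations of Classifiers and Two Conjectures of Brudnyi and Kalton}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient scores describe a differentiable classifier faithfully, but only under infinitesimal changes of the input. For guarantees on a whole region, it is natural to add scores for collections of up to $d$ features. We ask when such an explanation can be \emph{globally} faithful, and how well this can be recognized by inspecting one line of inputs at a time. For every fixed $d$ and every convex region with $n$ features, we show that the best global error exceeds the best error along lines by a factor of at most $O(n^{(d-1)/2}\log n)$, and we construct regions that attain this bound. This proves a conjecture of Brudnyi and Kalton (2000) on multivariate Whitney constants. Their lower bound for $d\ge2$ was $\sqrt n$. On balls and boxes, we show that the factor is $n^{(d-2)/2}$ up to logarithms for $d\ge3$, which refutes a second conjecture of theirs. In particular, a network with one hidden layer can have almost perfect third-order explanations on every slice of dimension $n/\log^2 n$ and no faithful third-order explanation on the whole box.
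\end{abstract}

\section{Introduction}

People who are affected by a learnt classifier want to know what would have happened had their data been different. Attribution methods such as LIME, SHAP and Gradient-scoring \cite{lime,shap,baehrens} answer with one score per feature. The answer is useful only if the scores predict what the classifier does. Potyka, Yin and Toni \cite{pyt} therefore called for notions of faithfulness that can be tested or proved. They showed that the gradient is the only score vector that correctly predicts the effect of infinitesimal changes. They also observed that this guarantee does not extend to finite changes, and suggested scores for pairs and larger collections of features as a route to stronger guarantees.

This leaves a basic question open. For which classifiers can such an explanation be faithful on a whole region, and how can we tell? An explanation that scores collections of up to $d$ features is a polynomial of degree at most $d$. We call $d$ its \emph{order}. We can ask for two things.
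\begin{description}
\item[Linewise Faithfulness:] For every straight path from one input to another, some explanation of order $d$ predicts the output along this path.
\item[Global Faithfulness:] A single explanation of order $d$ predicts the output on the whole region.
\end{description}
The second requirement is the one we care about. The first is testable in a strong sense: whenever it fails, $d+2$ evaluations of the classifier witness the failure. We study the largest possible ratio $W_d(K)$ between the two errors on a convex region $K\subseteq\R^n$.

In approximation theory, this ratio is known as a \emph{Whitney constant}. Brudnyi and Kalton \cite{bk} determined its worst-case growth in $n$ for $d=1$. They conjectured that it is $n^{(d-1)/2}\log n$ for every $d$. Our first main result proves this conjecture, including the logarithm (Theorem~\ref{thm:main}).

The regions used in practice are mostly balls and boxes. There, $W_1$ is bounded independently of $n$, and $W_2$ grows only polylogarithmically \cite{bk}. Brudnyi and Kalton conjectured logarithmic growth for all $d\ge2$ on all $\ell_p$-balls with $p<\infty$. Our second main result shows that the behaviour changes at order three: on balls and boxes, $W_d$ is $n^{(d-2)/2}$ up to logarithmic factors (Theorem~\ref{thm:balls}). Testing on slices of almost full dimension instead of lines does not remove the problem (Proposition~\ref{prop:slices}). We also refute the second conjecture for $1<p<2$ (Proposition~\ref{prop:lp}), and show that no choice of symmetric regions gives a bound independent of $n$ once $d\ge2$ (Proposition~\ref{prop:every}).

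\section{Related Work}

Scores for collections of features are computed, for example, by the Shapley--Taylor index \cite{sti} and by Faith-Shap \cite{faithshap}. The impossibility results in \cite{bilodeau} concern methods that satisfy particular axioms, and \cite{audit} bounds the amount of data that is needed to audit given explanations. We ask whether a faithful explanation exists at all, so our lower bounds apply to every method. Quantitative differentiation \cite{hn} asks a complementary question: it searches for a small region on which an affine explanation works, while our region is given.

Whitney \cite{whitney} proved that a function on an interval with small differences of order $d+1$ is close to a polynomial of degree $d$. Brudnyi \cite{brudnyi} extended this to convex regions of fixed dimension. The closest work to ours is \cite{bk}, which studies the dependence on the dimension. In our notation, and for fixed $d$, it shows the following.
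\begin{enumerate}
\item The worst-case order of $W_1(K)$ is $\log n$. On balls and boxes, $W_1$ is bounded. For boxes this rests on a theorem of Kalton and Roberts \cite{kr}.
\item For centrally symmetric $K$, we have $W_d(K)=O(n^{(d-1)/2}\log n)$. For $d\ge2$, some symmetric $K$ has $W_d(K)=\Omega(\sqrt n)$.
\item On $\ell_p$-balls, $W_d$ has order $\log n$ if $p=1$, or if $d=2$ and $2\le p<\infty$. For $p\ge2$ and $d\ge2$, it is at most $n^{(d-2)/2}$ up to logarithms.
\end{enumerate}
The two conjectures are stated there in terms of $m=d+1$. We know of no later improvement of these growth rates. Our contributions are the lower bounds for $d\ge2$ and the upper bound without symmetry. We include proofs of the known upper bounds that we need.

Several ingredients are borrowed. The logarithmic cutoff goes back to Ribe \cite{ribe} and to Kalton and Peck \cite{kp}, and quotients of $\ell_1$ by Kashin subspaces are a classical source of examples in Banach space theory. The set systems come from \cite{nw,devore}, and the polar form from \cite{ramshaw}. Networks with one thresholded neuron for each of many nearly orthogonal points appear, for another purpose, in \cite{bln}.

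\section{Preliminaries}

Inputs are vectors of $n\ge2$ real features. A \emph{region} is a compact convex set $K\subseteq\R^n$ with non-empty interior. It is \emph{symmetric} if $K=-K$. We write $B_p^n$ for the unit ball of the $\ell_p$-norm.

We fix a class label and identify a classifier with the continuous function $f:K\to[0,1]$ that gives the probability of this label. Our ratios do not change when $f$ is shifted or rescaled, so we allow all continuous $f:K\to\R$.

An \emph{explanation of order $d$} at an input $x_0$ consists of scores $s_\alpha$ for the multi-indices $|\alpha|\le d$. It predicts the output $\sum_\alpha s_\alpha(x-x_0)^\alpha$. Explanations of order $d$ thus form the space $\Pol_d$ of polynomials of degree at most $d$. Throughout, $d\ge1$ is fixed and
\[
N=\dim\Pol_d+1=\binom{n+d}{d}+1 .
\]
We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on $d$, and $a\asymp b$ if $a\lesssim b\lesssim a$. For compact $S\subseteq K$, let
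\[
E_d(f,S)=\min_{P\in\Pol_d}\ \max_{x\in S}|f(x)-P(x)| .
\]
The largest difference of order $d+1$ is
\[
\omega_{d+1}(f,K)=\max_{x,\;x+(d+1)h\,\in K}\ \Big|\sum_{j=0}^{d+1}(-1)^j\binom{d+1}{j}f(x+jh)\Big| .
\]

We use the following standard results.
\begin{description}
\item[(F1) Duality.] Let $V$ be a finite-dimensional space of continuous functions on a compact set. The uniform distance of a continuous $f$ from $V$ is the maximum of $\sum_i b_if(x_i)$ over at most $\dim V+1$ points $x_i$ and weights with $\sum_i|b_i|\le1$ and $\sum_ib_iv(x_i)=0$ for all $v\in V$. This follows from the theorems of Hahn--Banach and Carath\'eodory.
\item[(F2) Whitney's inequality \cite{whitney,brudnyi}.] On a simplex $\Sigma$ of dimension $k$, we have $E_d(f,\Sigma)\le C(k,d)\,\omega_{d+1}(f,\Sigma)$.
\item[(F3) Optimal designs \cite{kw}.] Let $v(x)=(1,x)$. Every region $K$ contains finitely many points $y_j$ with probabilities $\pi_j$ such that $M=\sum_j\pi_jv(y_j)v(y_j)^\top$ is invertible and $v(x)^\top M^{-1}v(x)\le n+1$ on $K$.
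\item[(F4) Spread subspaces \cite{kashin,gg}.] For $1\le r<N$, there is a subspace of $\R^N$ of codimension at most $r$ on which $\|w\|_2\le C\sqrt{(1+\log(N/r))/r}\,\|w\|_1$.
\item[(F5) Restricted isometry \cite{bddw}.] Let $a_1,\dots,a_N$ be independent and uniform in $\{\pm r^{-1/2}\}^r$. With probability at least $1-2e^{-cr}$, we have $\sum_{j\in J}\ip{a_j}{x}^2\le2\|x\|_2^2$ for all $x$ and all $J$ with $|J|\le cr/\log N$.
\item[(F6) The Alon--Milman dichotomy \cite{am}.] Every $n$-dimensional normed space has a subspace of dimension $r\ge\exp(c\sqrt{\log n})$ that is $2$-isomorphic to $\ell_2^r$ or to $\ell_\infty^r$.
\end{description}
In (F4)--(F6), $c$ and $C$ are positive absolute constants.

\section{Global Faithfulness on Convex Regions}

\subsection{Linewise and Global Faithfulness}

\begin{definition}[Linewise and Global Faithfulness]
An explanation $P\in\Pol_d$ is \emph{$\epsilon$-faithful to $f$ on $S$} if $|f-P|\le\epsilon$ on $S$. The \emph{global error} of $f$ is $E_d(f,K)$. Its \emph{linewise error} is
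\[
\Lambda_d(f,K)=\sup\{E_d(f,I): I\subseteq K\text{ is a segment}\}.
\]
\end{definition}

Differences of order $d+1$ vanish on $\Pol_d$. Together with (F2) for $k=1$, this gives
\begin{equation}\label{eq:test}
2^{-d-1}\omega_{d+1}(f,K)\le\Lambda_d(f,K)\lesssim\omega_{d+1}(f,K).
\end{equation}
Hence a large linewise error is always witnessed by $d+2$ equally spaced inputs. The witness needs no derivatives and no sampling distribution. It is important that all directions are allowed.

\begin{example}
Let $f(x)=x_1x_2$ on $K=[0,1]^2$. Gradient scores predict every change of a single feature exactly. However, $f(0,0)-f(0,1)-f(1,0)+f(1,1)=1$, so $E_1(f,K)\ge1/4$. The diagonal reveals the problem, because $f(0,0)-2f(\frac12,\frac12)+f(1,1)=\frac12$.
\end{example}

\begin{definition}[Whitney Constant]
$W_d(K)$ is the least number $W$ such that $E_d(f,K)\le W\Lambda_d(f,K)$ for all continuous $f$.
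\end{definition}

Intuitively, $W_d(K)$ measures how much unfaithfulness can stay hidden from all tests along lines. It is at least $1$ and is invariant under affine changes of coordinates. By \eqref{eq:test}, it agrees with the constant $w_{d+1}(K)$ of \cite{bk} up to factors that depend only on $d$. Both errors are continuous in $f$ with respect to the uniform norm. Therefore, the value does not change if we consider only smooth classifiers.

\subsection{Feasibility of Global Faithfulness}

We begin with the known bound for feature scores \cite{bk}.

\begin{lemma}\label{lem:affine}
For every region $K\subseteq\R^n$, we have $W_1(K)\le2\lceil\log_2(n+1)\rceil$.
\end{lemma}
\begin{proof}
Let $\delta=\Lambda_1(f,K)$. The value of $f$ at a convex combination of two points differs by at most $2\delta$ from the corresponding combination of values. By repeated halving, the difference is at most $2r\delta$ for a combination of at most $2^r$ points.

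Take weights as in (F1) for $V=\Pol_1$. The positive and the negative weights have the same mass, which is at most $1/2$, and the same barycentre. Each group has at most $n+1$ points. Comparing both groups with the value at the barycentre gives the claim.
\end{proof}

To reach higher orders, we replace $f$ by a function of $d$ inputs that is almost affine in each of them. The \emph{polar form} of $f$ is
\[
T_f(x_1,\dots,x_d)=\frac1{d!}\sum_{\emptyset\ne S\subseteq\{1,\dots,d\}}(-1)^{d-|S|}\,|S|^d\,f\Big(\frac1{|S|}\sum_{i\in S}x_i\Big).
\]
It uses only convex combinations of inputs, so $K$ need not be symmetric.

\begin{lemma}\label{lem:polar}
We have $T_f(x,\dots,x)=f(x)$. If $f\in\Pol_d$, then $T_f$ is affine in each argument. In general, every function $g$ obtained from $T_f$ by fixing all arguments but one satisfies $\Lambda_1(g,K)\lesssim\Lambda_d(f,K)$.
\end{lemma}
\begin{proof}
The first claim is the identity $\sum_j(-1)^{d-j}\binom djj^d=d!$. If $f\in\Pol_d$, then $(u,x)\mapsto u^df(x/u)$ is a homogeneous polynomial of degree $d$. By the polarization formula, $T_f$ is its symmetric $d$-linear form evaluated at the vectors $(1,x_i)$. This proves the second claim.

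For the third, we may assume by symmetry that $x_2,\dots,x_d$ are fixed. Consider a segment $[x_0,x_1]\subseteq K$. Map a $d$-dimensional simplex $\Sigma$ affinely into $K$ by sending its vertices to $x_0,\dots,x_d$, and let $\tilde f$ be the pullback of $f$. By (F2) and \eqref{eq:test}, some polynomial $P$ of degree at most $d$ satisfies $|\tilde f-P|\lesssim\Lambda_d(f,K)$ on $\Sigma$. Hence $|T_{\tilde f}-T_P|\lesssim\Lambda_d(f,K)$. Since $T_P$ is affine in its first argument, $E_1(g,[x_0,x_1])\lesssim\Lambda_d(f,K)$.
\end{proof}

\begin{proposition}\label{prop:upper}
Every region $K\subseteq\R^n$ satisfies $W_d(K)\lesssim n^{(d-1)/2}\log n$.
\end{proposition}
\begin{proof}
With the notation of (F3), define affine functions $\alpha_j(x)=\pi_jv(y_j)^\top M^{-1}v(x)$. Then $\sum_j\alpha_j(x)v(y_j)=v(x)$. By Cauchy--Schwarz, for $x\in K$,
\[
\sum_j|\alpha_j(x)|\le\big(v(x)^\top M^{-1}v(x)\big)^{1/2}\le\kappa:=\sqrt{n+1}.
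\]
So the operator $\Pi g=\sum_jg(y_j)\alpha_j$ fixes affine functions and has norm at most $\kappa$ for the uniform norm. In particular, $\|g-\Pi g\|_\infty\le2\kappa E_1(g,K)$.

Let $\delta=\Lambda_d(f,K)$ and $T=T_f$. By Lemmas~\ref{lem:affine} and~\ref{lem:polar}, there is an $\eta\lesssim\delta\log n$ such that $T$ is within $\eta$ of an affine function of any one argument when the others are fixed. Let $\Pi_i$ denote $\Pi$ applied to the $i$-th argument. For $0\le r\le d$, we obtain
\begin{equation}\label{eq:telescope}
\|T-\Pi_1\cdots\Pi_rT\|_\infty\le\sum_{i=1}^r\|\Pi_1\cdots\Pi_{i-1}(T-\Pi_iT)\|_\infty\le2r\kappa^r\eta,
\end{equation}
where
\begin{equation}\label{eq:expand}
\Pi_1\cdots\Pi_rT=\sum_{j_1,\dots,j_r}\alpha_{j_1}(x_1)\cdots\alpha_{j_r}(x_r)\,T(y_{j_1},\dots,y_{j_r},x_{r+1},\dots,x_d).
\end{equation}
Take $r=d-1$ and replace each function $T(y_{j_1},\dots,y_{j_{d-1}},\cdot)$ by a best affine approximation. This changes \eqref{eq:expand} by at most $\kappa^{d-1}\eta$. The result is affine in each argument, so its restriction to the diagonal belongs to $\Pol_d$. This polynomial is within $(2d-1)\kappa^{d-1}\eta$ of $f$.
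\end{proof}

\subsection{Limits of Linewise Faithfulness}

We now show that Proposition~\ref{prop:upper} cannot be improved. Since $W_d\ge1$, we may assume in all lower bounds that $n$ is large. We need three tools. The first produces values that no explanation can match.

\begin{lemma}\label{lem:signs}
For all $x_1,\dots,x_N\in\R^n$, there are signs $c_j\in\{\pm1\}$ such that $\max_j|c_j-P(x_j)|\ge1$ for every $P\in\Pol_d$.
\end{lemma}
\begin{proof}
Since $N>\dim\Pol_d$, some $b\ne0$ satisfies $\sum_jb_jP(x_j)=0$ for all $P\in\Pol_d$. Choose $c_j$ with $b_jc_j=|b_j|$. Then $\sum_jb_j(c_j-P(x_j))=\sum_j|b_j|$.
\end{proof}

The second tool is a system of almost disjoint sets. Choose a prime $Q$ with $\sqrt{n/8}\le Q\le\sqrt{n/2}$ and let $D=2d+1$. For large $n$, there are $Q^{D+1}\ge(n/8)^{d+1}\ge N$ polynomials of degree at most $D$ over $\mathbb F_Q$. The graphs of $N$ of them are sets $S_1,\dots,S_N\subseteq\mathbb F_Q^2$ with
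\begin{equation}\label{eq:design}
|S_j|=Q,\qquad|S_i\cap S_j|\le D\quad(i\ne j).
\end{equation}

The third tool is a cutoff that switches on very slowly. For $0<t<1$, let
\[
\psi_t(s)=\begin{cases}0&\text{if }|s|\le t,\\ 2\log(|s|/t)/\log(1/t)&\text{if }t\le|s|\le\sqrt t,\\ 1&\text{if }|s|\ge\sqrt t.\end{cases}
\]
For $0<|s|\le m$ and an integer $i\ge1$, we have $|s|^i\log(m/|s|)\le m^i$. Therefore,
\begin{equation}\label{eq:cutoff}
|s^i\psi_t(s)-s^i\psi_t(m)|\le\frac{2m^i}{\log(1/t)}\qquad(|s|\le m).
\end{equation}

Intuitively, our region consists of compressed versions of vectors $z\in B_1^N$. An input reveals each coordinate $z_j$ up to an error of order $n^{-1/2}$. We construct a function of $z$ that takes prescribed values at the unit vectors, is almost a polynomial on every line, and depends almost only on the compressed input.

\begin{proposition}\label{prop:lower}
There is a symmetric region $K\subseteq\R^n$ with $W_d(K)\gtrsim n^{(d-1)/2}\log n$.
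\end{proposition}
\begin{proof}
Let $\mu=D/Q\asymp n^{-1/2}$. By \eqref{eq:design}, the unit vectors $u_j=Q^{-1/2}\mathbf 1_{S_j}\in\R^{Q^2}$ satisfy $|\ip{u_i}{u_j}|\le\mu$ for $i\ne j$. For $z\in\R^N$, put
\[
Uz=\sum_jz_ju_j,\qquad\nu_j(z)=\ip{u_j}{Uz}-z_j=\sum_{i\ne j}\ip{u_j}{u_i}z_i .
\]
Each $\nu_j$ is linear, and $|\nu_j|\le\mu$ on $B_1^N$.

Intersect $\ker U$ with the subspace given by (F4) for $r=\lfloor n/2\rfloor$. The intersection has codimension at most $n$, so it contains a subspace $Z$ of codimension exactly $n$. Every $w\in Z$ satisfies
\begin{equation}\label{eq:kernel}
\nu_j(w)=-w_j\ \text{ for all }j,\qquad\|w\|_2\lesssim\sqrt{\frac{\log n}{n}}\,\|w\|_1 .
\end{equation}
Let $A:\R^N\to\R^n$ be a linear surjection with kernel $Z$, and let $K=A(B_1^N)$. Choose signs $c_j$ by Lemma~\ref{lem:signs} for the points $Ae_1,\dots,Ae_N$. With $t=n^{-1/2}$ and $\varphi(s)=s\psi_t(s)$, define
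\[
h(s,\nu)=(s+\nu)^d-\nu^d-d\big(s-\varphi(s)\big)\nu^{d-1},\qquad F(z)=\sum_{j=1}^Nc_j\,h\big(z_j,\nu_j(z)\big).
\]
Here $\nu^0=1$. Put $\gamma=\mu^{d-1}/\log n$. We establish three properties of $F$.

\emph{(a) We have $F(e_i)=c_i$.} The terms with $j\ne i$ vanish because $h(0,\nu)=0$. For $j=i$, we have $\nu_i(e_i)=0$ and $h(1,0)=1$.

\emph{(b) On every segment $[z',z'']\subseteq B_1^N$, the function $F$ is within $O(\gamma)$ of a polynomial of degree at most $d$.} Let $m_j=\max(|z'_j|,|z''_j|)$. Then $\sum_jm_j\le2$, and $|z_j|\le m_j$ on the segment. Replacing each $\varphi(z_j)$ by $\psi_t(m_j)z_j$ turns $F$ into a polynomial of degree at most $d$. By \eqref{eq:cutoff}, this changes $F$ on the segment by at most
\[
d\mu^{d-1}\sum_j\frac{2m_j}{\log(1/t)}\le8d\gamma .
\]

\emph{(c) If $z',z''\in B_1^N$ and $Az'=Az''$, then $|F(z')-F(z'')|\lesssim\gamma$.} Let $w=z''-z'\in Z$ and $z=z'+\theta w$ for $\theta\in[0,1]$. By \eqref{eq:kernel}, $z_j$ changes at rate $w_j$ and $\nu_j=\nu_j(z)$ changes at rate $-w_j$. The function $\theta\mapsto F(z)$ is Lipschitz. For almost all $\theta$, its derivative is
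\[
\sum_{j:\,w_j\ne0}c_jw_j\Big(d\,\varphi'(z_j)\,\nu_j^{d-1}+d(d-1)\big(z_j-\varphi(z_j)\big)\nu_j^{d-2}\Big),
\]
where the second summand is absent if $d=1$.

We have $|\varphi'|\le2$, and $\varphi'$ vanishes on $(-t,t)$. At most $1/t=\sqrt n$ coordinates of $z$ lie outside this interval. So the numbers $\varphi'(z_j)$ form a vector of Euclidean norm at most $2n^{1/4}$. Moreover, $|z_j-\varphi(z_j)|\le\min(|z_j|,n^{-1/4})$, so these numbers form a vector of Euclidean norm at most $n^{-1/8}$. By Cauchy--Schwarz, \eqref{eq:kernel} and $\|w\|_1\le2$, the absolute value of the derivative is
\[
\lesssim\sqrt{\frac{\log n}n}\,\big(n^{1/4}\mu^{d-1}+n^{-1/8}\mu^{d-2}\big)\lesssim\mu^{d-1}n^{-1/8}\sqrt{\log n}\lesssim\gamma .
\]
Integrating over $\theta$ proves (c).

It remains to transfer $F$ to $K$. Triangulate the polytope $K$, choose a preimage in $B_1^N$ for every vertex of the triangulation, and interpolate affinely. This gives a continuous map $\sigma:K\to B_1^N$ with $A\sigma(x)=x$. Let $f=F\circ\sigma$.

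For $x',x''\in K$ and $\theta\in[0,1]$, property (c) shows that
\[
\big|f\big((1-\theta)x'+\theta x''\big)-F\big((1-\theta)\sigma(x')+\theta\sigma(x'')\big)\big|\lesssim\gamma .
\]
With (b), this gives $\Lambda_d(f,K)\lesssim\gamma$. By (a) and (c), we have $|f(Ae_j)-c_j|\lesssim\gamma$ for all $j$. The choice of the signs then gives $E_d(f,K)\ge1/2$ for large $n$. Hence $W_d(K)\gtrsim1/\gamma\asymp n^{(d-1)/2}\log n$.
\end{proof}

\subsection{Summary}

Propositions~\ref{prop:upper} and~\ref{prop:lower} together prove the first conjecture of Brudnyi and Kalton.

\begin{theorem}\label{thm:main}
For every fixed $d\ge1$ and all $n\ge2$,
\[
\sup_{K\subseteq\R^n}W_d(K)\ \asymp\ \sup_{K\subseteq\R^n\text{ symmetric}}W_d(K)\ \asymp\ n^{(d-1)/2}\log n .
\]
\end{theorem}

Thus, if a classifier has an $\epsilon$-faithful explanation of order $d$ on every segment, it has one that is $O(\epsilon\,n^{(d-1)/2}\log n)$-faithful on the whole region. No better guarantee holds in general. Each additional order costs a factor of $\sqrt n$, and asymmetry of the region costs nothing in the worst case.

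\section{Global Faithfulness on Balls and Boxes}

The region in Proposition~\ref{prop:lower} was designed to be difficult. We now turn to the usual neighbourhoods of an input. By affine invariance, results for $B_2^n$ and $B_\infty^n$ hold for all ellipsoids and all boxes.

\subsection{Faithfulness and Slices}

The next lemma provides many directions, of which only a few are visible from any low-dimensional subspace.

\begin{lemma}\label{lem:frame}
There is an absolute constant $C_0$ with the following property. Let $k,r\ge1$ be integers and let $0<t<1$ satisfy $t^2\ge C_0k\log N/r$. Then there are $a_1,\dots,a_N\in\{\pm r^{-1/2}\}^r$ such that
\begin{enumerate}
\item $|\ip{a_i}{a_j}|\le t$ for $i\ne j$, and
\item for every linear subspace $V\subseteq\R^r$ of dimension at most $k$, the set
\[
J_V=\{j:|\ip{a_j}{x}|>t\text{ for some }x\in V\cap B_2^r\}
\]
satisfies $\sum_{j\in J_V}\ip{a_j}{x}^2\le2$ for all $x\in B_2^r$.
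\end{enumerate}
\end{lemma}
\begin{proof}
Choose the $a_j$ independently and uniformly. By Hoeffding's inequality, the first item fails with probability at most $N^2e^{-rt^2/2}$. Let $m=\lceil2k/t^2\rceil\le3r/(C_0\log N)$. If $C_0$ is large, then with positive probability the first item holds and the inequality in (F5) holds for all $|J|\le m$.

Suppose that $J_V$ contains a set $J$ of size $m$. For $j\in J$, the projection of $a_j$ onto $V$ is longer than $t$. Summing the inequality in (F5) over an orthonormal basis of $V$ gives $mt^2<2k$, a contradiction. Hence $|J_V|<m$, and the second item follows.
\end{proof}

We also fix a smooth function $\chi:\R\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ outside $(-2,2)$. For $0<t\le1/2$, the activation function $\rho_t(s)=s^d\chi(s/t)$ vanishes for $|s|\le t$ and equals $s^d$ for $|s|\ge2t$. In particular, $\rho_t(1)=1$.

\begin{proposition}\label{prop:slices}
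Let $d\ge3$, and let $K$ be a region with $\{\pm n^{-1/2}\}^n\subseteq K\subseteq B_2^n$. Let $1\le k\le c_d\,n/\log n$, where $c_d>0$ is a sufficiently small constant. There is a smooth classifier $f:K\to[0,1]$, given by a network with one hidden layer of $N$ neurons, such that
\begin{enumerate}
\item $E_d(f,\{\pm n^{-1/2}\}^n)\ge1/4$, and
\item $E_d(f,K\cap H)\lesssim(k\log n/n)^{(d-2)/2}$ for every affine subspace $H$ of dimension at most $k$ that meets $K$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $t^2=C_0(k+1)\log N/n$. If $c_d$ is small, then $t\le1/2$. Take $a_1,\dots,a_N\in K$ from Lemma~\ref{lem:frame}, with $r=n$ and with $k+1$ in place of $k$. Choose signs $c_j$ for these points by Lemma~\ref{lem:signs}, and let
\[
g(x)=\sum_{j=1}^Nc_j\,\rho_t(\ip{a_j}{x}),\qquad f=\frac12+\frac g4 .
\]
We have $|\rho_t(s)|\le s^2$ for $|s|\le1$. Applying the second item of Lemma~\ref{lem:frame} to the span of $x$ gives $|g(x)|\le2$ on $K$, so $f$ takes values in $[0,1]$. The first item of that lemma gives $g(a_j)=c_j$, which proves the first claim.

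For the second claim, let $V$ be the linear span of $H$. On $K\cap H$, all neurons outside $J_V$ vanish. The polynomial $P(x)=\sum_{j\in J_V}c_j\ip{a_j}{x}^d$ therefore satisfies
\[
|g(x)-P(x)|\le\sum_{\substack{j\in J_V\\|\ip{a_j}{x}|\le2t}}|\ip{a_j}{x}|^d\le(2t)^{d-2}\sum_{j\in J_V}\ip{a_j}{x}^2\le2(2t)^{d-2}
\]
for all $x\in K\cap H$.
\end{proof}

For $k=\lfloor n/\log^2n\rfloor$, the error on every slice tends to $0$, while the global error stays at least $1/4$. The same classifier also limits explanations that are based on removing features.

\begin{example}
Let $K=[-n^{-1/2},n^{-1/2}]^n$. Explain the top corner, using the bottom corner as the baseline. Let $v(S)$ be the output when the features in $S$ are kept and the others are set to the baseline. The Kalton--Roberts theorem \cite{kr} says that if no two disjoint groups of features interact by more than $\epsilon$, then some feature scores predict all values $v(S)-v(\emptyset)$ up to $45\epsilon$.

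There is no such theorem for $d\ge3$. The interaction of $d+1$ disjoint groups, in any context, is a mixed difference of order $d+1$ on a slice of dimension $d+1$. For the classifier of Proposition~\ref{prop:slices} with $k=d+1$, all these interactions are $O((\log n/n)^{(d-2)/2})$. Nevertheless, every assignment of scores to sets of at most $d$ features mispredicts some $v(S)$ by at least $1/4$. This includes the Shapley--Taylor and Faith-Shap scores of order $d$.
\end{example}

\subsection{The Exponent for Balls and Boxes}

The matching upper bound is essentially in \cite{bk}, and our proof follows the type~2 approach used there. For a norm with unit ball $K$, let $\tau(K)\ge1$ be the least number such that
\[
\Ex\Big\|\sum_ig_ix_i\Big\|^2\le\tau(K)^2\sum_i\|x_i\|^2
\]
for all finite families of vectors $x_i$, where the $g_i$ are independent standard Gaussians. For $2\le p<\infty$, Gaussian moments and Minkowski's inequality give $\tau(B_p^n)^2\le p$. All $\ell_p$-norms with $p\ge\log n$ agree up to a factor $e$. Hence $\tau(B_p^n)^2\lesssim\min(p,\log n)$ for $2\le p\le\infty$.

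\begin{lemma}\label{lem:bilinear}
Let $K$ be symmetric and let $G:K\times K\to\R$ be continuous. Suppose that $\Lambda_1(G(\cdot,y),K)\le\delta$ and $\Lambda_1(G(x,\cdot),K)\le\delta$ for all $x,y\in K$. Then $G$ is within $O(\tau(K)^2\delta\log n)$ of a function that is affine in each argument.
\end{lemma}
\begin{proof}
Split $G$ into four parts that are even or odd in each argument. Each part satisfies the assumption. A part that is even in one argument is within $2\delta$ of its value when this argument is $0$, and Lemma~\ref{lem:affine} handles the other argument. So we may assume that $G$ is odd in both.

Let $\|\cdot\|$ be the norm with unit ball $K$. Put $H(x,y)=\|x\|\|y\|\,G(x/\|x\|,y/\|y\|)$, with value $0$ if $x=0$ or $y=0$. Then $H(ax,by)=abH(x,y)$ for all real $a,b$. By Lemma~\ref{lem:affine} in dimension two and by oddness, $G(\cdot,y)$ is within $4\delta$ of a linear function on every section of $K$ by a plane through $0$. The same holds for $G(x,\cdot)$. Applying this to one argument at a time gives $|H-G|\le16\delta$ on $K\times K$, and
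\begin{multline}\label{eq:quasi}
|H(x+x',y+y')-H(x,y)-H(x,y')-H(x',y)-H(x',y')|\\
\le16\delta(\|x\|+\|x'\|)(\|y\|+\|y'\|).
\end{multline}

We apply (F1) to the space of bilinear forms. Consider at most $n^2+1$ pairs $(x_i,y_i)\in K\times K$ and weights with $\sum_i|b_i|\le1$ and $\sum_ib_ix_iy_i^\top=0$. By oddness, we may assume that $b_i\ge0$. For an index set $I$, let
\[
X_I=\sum_{i\in I}g_i\sqrt{b_i}\,x_i,\qquad Y_I=\sum_{i\in I}g_i\sqrt{b_i}\,y_i,\qquad\Phi(I)=\Ex H(X_I,Y_I).
\]
Then $\Phi(\{i\})=b_iH(x_i,y_i)$. For the full index set, $X_I$ and $Y_I$ are jointly Gaussian and uncorrelated. They are therefore independent, and $\Phi(I)=0$ by oddness.

For disjoint $I$ and $J$, independence and oddness also give $\Ex H(X_I,Y_J)=\Ex H(X_J,Y_I)=0$. So \eqref{eq:quasi} and Cauchy--Schwarz yield
\[
|\Phi(I\cup J)-\Phi(I)-\Phi(J)|\le32\,\delta\,\tau(K)^2\sum_{i\in I\cup J}b_i .
\]
Halving the full index set repeatedly, we obtain
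\[
\Big|\sum_ib_iH(x_i,y_i)\Big|\le32\,\delta\,\tau(K)^2\lceil\log_2(n^2+1)\rceil .
\]
By (F1), this bounds the distance of $H$ from the bilinear forms.
\end{proof}

\begin{theorem}\label{thm:balls}
For every fixed $d\ge3$, all $2\le p\le\infty$ and all $n\ge2$,
\[
\Big(\frac n{\log n}\Big)^{(d-2)/2}\lesssim W_d(B_p^n)\lesssim n^{(d-2)/2}\min(p,\log n)\log n .
\]
\end{theorem}
\begin{proof}
The region $n^{1/p-1/2}B_p^n$ satisfies the assumption of Proposition~\ref{prop:slices}. The case $k=1$ gives the lower bound.

For the upper bound, follow the proof of Proposition~\ref{prop:upper} with $K=B_p^n$ and $r=d-2$. The error in \eqref{eq:telescope} is $O(n^{(d-2)/2}\delta\log n)$. In \eqref{eq:expand}, replace each function of the last two arguments by the approximation from Lemma~\ref{lem:bilinear}, which applies by Lemma~\ref{lem:polar}. This adds an error of $O(n^{(d-2)/2}\tau(K)^2\delta\log n)$. Restricting to the diagonal completes the proof.
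\end{proof}

\subsection{Other Regions}

For $1<p<2$, polynomial growth already starts with scores for pairs.

\begin{proposition}\label{prop:lp}
For $1<p<2$ and $d\ge2$, there is a $c_{p,d}>0$ such that
\[
W_d(B_p^n)\ge c_{p,d}\,n^{(d-p)(p-1)/(2p)} .
\]
\end{proposition}
\begin{proof}
Let $q=p/(p-1)>2$ and $t=2(2D/Q)^{1/q}$. For large $n$, we have $D/Q\le t\le1/2$. Regard the sets in \eqref{eq:design} as sets of features, and put
\[
a_j=Q^{-1/p}\mathbf 1_{S_j}\in B_p^n,\qquad\ell_j(x)=Q^{-1/q}\sum_{i\in S_j}x_i .
\]
Choose signs for the points $a_j$ by Lemma~\ref{lem:signs}, and let $f(x)=\sum_jc_j\rho_t(\ell_j(x))$. Since $\ell_j(a_j)=1$ and $|\ell_i(a_j)|\le t$ for $i\ne j$, we have $f(a_j)=c_j$. Hence $E_d(f,B_p^n)\ge1$.

Call $j$ \emph{active} at $x$ if $|\ell_j(x)|>t$. Suppose that $k\ge1$ indices are active at some $x\in B_p^n$, and let $m_i$ count the corresponding sets $S_j$ that contain feature $i$. Then $\sum_im_i=kQ$ and $\sum_im_i(m_i-1)\le Dk^2$. Since $m_i^q\le m_i+2k^{q-2}m_i(m_i-1)$, H\"older's inequality gives
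\[
kt\le Q^{-1/q}\sum_im_i|x_i|\le Q^{-1/q}(kQ+2Dk^q)^{1/q}\le k^{1/q}+kt/2 .
\]
Thus $k\le(2/t)^p$.

An index that is active somewhere on a segment is active at an endpoint. Let $J$ be the set of these indices. On the segment, $f$ is within $|J|(2t)^d\le2(2/t)^p(2t)^d$ of the polynomial $\sum_{j\in J}c_j\ell_j^d$. So $W_d(B_p^n)\gtrsim t^{p-d}$, and $t\asymp n^{-1/(2q)}$ gives the claim.
\end{proof}

Theorem~\ref{thm:balls} and Proposition~\ref{prop:lp} show that the second conjecture of \cite{bk} fails in all cases other than $p=1$ and $d=2\le p$, where it was proved. Finally, we ask whether some other shape of neighbourhood allows a bound that is independent of $n$, as balls and boxes do for $d=1$.

\begin{proposition}\label{prop:every}
For $d\ge2$, every symmetric region $K\subseteq\R^n$ satisfies $W_d(K)\gtrsim\sqrt{\log n}$.
\end{proposition}
\begin{proof}
Apply (F6) to the dual of the space with unit ball $K$, and take the adjoint of the embedding. We obtain $r\ge\exp(c\sqrt{\log n})$ and a linear map $A:\R^n\to\R^r$ with $\frac12B\subseteq A(K)\subseteq B$, where $B=B_2^r$ or $B=B_1^r$. Let $t=r^{-1/4}$. It suffices to find an $f$ with $E_d(f,K)\gtrsim1$ and $\Lambda_d(f,K)\lesssim1/\log(1/t)$.

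Suppose first that $B=B_2^r$. For large $n$, Lemma~\ref{lem:frame} applies with $k=2$. Choose $x_j\in K$ with $Ax_j=a_j/2$, and choose signs for these points by Lemma~\ref{lem:signs}. Let
\[
f(x)=\sum_jc_j\,s_j(x)^2\psi_t(s_j(x)),\qquad s_j(x)=\ip{a_j}{Ax}.
\]
Then $f(x_j)=c_j/4$, so $E_d(f,K)\ge1/4$. On a segment $[x',x'']$, only the indices in $J_V$ contribute, where $V$ is spanned by $Ax'$ and $Ax''$. The numbers $m_j=\max(|s_j(x')|,|s_j(x'')|)$ satisfy $\sum_{j\in J_V}m_j^2\le4$. By \eqref{eq:cutoff}, $f$ is within $8/\log(1/t)$ of a quadratic polynomial on the segment.

Now suppose that $B=B_1^r$, and let $f(x)=\sum_i(Ax)_i\,\psi_t((Ax)_i)$. By \eqref{eq:cutoff}, $\Lambda_1(f,K)\le4/\log(1/t)$. Choose $x_1,\dots,x_r\in K$ with $Ax_i=e_i/2$, and let $\xi_k$ be the average of $k$ of these points, drawn uniformly without replacement. Then $f(\xi_k)=\frac12\psi_t(\frac1{2k})$. For large $n$, this equals $1/2$ when $k\le d$ and $0$ when $k=r$.

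Let $P\in\Pol_d$ be $\epsilon$-faithful to $f$ on $K$. Expand $P(\xi_k)=T_P(\xi_k,\dots,\xi_k)$ as an average over $d$-tuples of draws. The expectation of a term depends only on which entries of the tuple coincide. A pattern with $b\ge1$ distinct entries has weight $k(k-1)\cdots(k-b+1)/k^d$. Hence $\Ex P(\xi_k)=R(1/k)$ for a polynomial $R$ of degree at most $d-1$.

We have $|R-\frac12|\le\epsilon$ at the $d$ points $1,\frac12,\dots,\frac1d$. By Lagrange interpolation, $|R-\frac12|\lesssim\epsilon$ on $[0,1]$. Since $|R(1/r)|\le\epsilon$, it follows that $\epsilon\gtrsim1$.
\end{proof}

\section{Conclusions}

We asked when a classifier over continuous data has an explanation of order $d$ that is faithful on a whole region. Its behaviour along lines determines the best achievable error up to a factor whose worst-case order is exactly $n^{(d-1)/2}\log n$. On balls and boxes, the factor is $n^{(d-2)/2}$ up to logarithms for $d\ge3$. These results prove one conjecture of Brudnyi and Kalton and refute another.

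For the programme of adding higher-order scores, they separate pairs from triples. On balls and boxes, if feature scores or pair scores cannot be faithful, then three or four inputs witness this with at most a polylogarithmic loss. From order three on, a classifier can be explained almost perfectly on every slice of nearly full dimension and still have no faithful explanation of that order.

Our results concern the worst-case error over a region. They establish whether witnesses exist and do not address the cost of finding them. The exact power of the logarithm in Theorem~\ref{thm:balls} remains open. We also do not know whether Proposition~\ref{prop:every} holds with $\log n$ in place of $\sqrt{\log n}$, or how the constants behave when $d$ grows with $n$.

\begin{thebibliography}{99}

\bibitem{am} {\sc Alon, N., and Milman, V.~D.} Embedding of $\ell_\infty^k$ in finite dimensional Banach spaces. {\em Israel Journal of Mathematics 45} (1983).

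\bibitem{baehrens} {\sc Baehrens, D., Schroeter, T., Harmeling, S., Kawanabe, M., Hansen, K., and M\"uller, K.-R.} How to explain individual classification decisions. {\em Journal of Machine Learning Research 11} (2010).

\bibitem{bddw} {\sc Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M.} A simple proof of the restricted isometry property for random matrices. {\em Constructive Approximation 28} (2008).

\bibitem{audit} {\sc Bhattacharjee, R., and von Luxburg, U.} Auditing local explanations is hard. arXiv:2407.13281 (2024).

\bibitem{bilodeau} {\sc Bilodeau, B., Jaques, N., Koh, P.~W., and Kim, B.} Impossibility theorems for feature attribution. {\em Proceedings of the National Academy of Sciences 121} (2024).

\bibitem{brudnyi} {\sc Brudnyi, Yu.~A.} A multidimensional analog of a theorem of Whitney. {\em Matematicheskii Sbornik 82} (1970).

\bibitem{bk} {\sc Brudnyi, Yu.~A., and Kalton, N.~J.} Polynomial approximation on convex subsets of $\R^n$. {\em Constructive Approximation 16} (2000).

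\bibitem{bln} {\sc Bubeck, S., Li, Y., and Nagaraj, D.} A law of robustness for two-layers neural networks. In {\em Conference on Learning Theory} (2021).

\bibitem{devore} {\sc DeVore, R.} Deterministic constructions of compressed sensing matrices. {\em Journal of Complexity 23} (2007).

\bibitem{gg} {\sc Garnaev, A.~Yu., and Gluskin, E.~D.} The widths of a Euclidean ball. {\em Doklady Akademii Nauk SSSR 277} (1984).

\bibitem{hn} {\sc Hyt\"onen, T., and Naor, A.} Heat flow and quantitative differentiation. arXiv:1608.01915 (2016).

\bibitem{kp} {\sc Kalton, N.~J., and Peck, N.~T.} Twisted sums of sequence spaces and the three space problem. {\em Transactions of the AMS 255} (1979).

\bibitem{kr} {\sc Kalton, N.~J., and Roberts, J.~W.} Uniformly exhaustive submeasures and nearly additive set functions. {\em Transactions of the AMS 278} (1983).

\bibitem{kashin} {\sc Kashin, B.~S.} Diameters of some finite-dimensional sets and classes of smooth functions. {\em Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya 41} (1977).

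\bibitem{kw} {\sc Kiefer, J., and Wolfowitz, J.} The equivalence of two extremum problems. {\em Canadian Journal of Mathematics 12} (1960).

\bibitem{shap} {\sc Lundberg, S.~M., and Lee, S.-I.} A unified approach to interpreting model predictions. In {\em Advances in Neural Information Processing Systems} (2017).

\bibitem{nw} {\sc Nisan, N., and Wigderson, A.} Hardness vs randomness. {\em Journal of Computer and System Sciences 49} (1994).

\bibitem{pyt} {\sc Potyka, N., Yin, X., and Toni, F.} Towards a theory of faithfulness: Faithful explanations of differentiable classifiers over continuous data. arXiv:2205.09620 (2022).

\bibitem{ramshaw} {\sc Ramshaw, L.} Blossoms are polar forms. {\em Computer Aided Geometric Design 6} (1989).

\bibitem{ribe} {\sc Ribe, M.} Examples for the nonlocally convex three space problem. {\em Proceedings of the AMS 73} (1979).

\bibitem{lime} {\sc Ribeiro, M.~T., Singh, S., and Guestrin, C.} ``Why should I trust you?'' Explaining the predictions of any classifier. In {\em ACM SIGKDD Conference on Knowledge Discovery and Data Mining} (2016).

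\bibitem{sti} {\sc Sundararajan, M., Dhamdhere, K., and Agarwal, A.} The Shapley Taylor interaction index. In {\em International Conference on Machine Learning} (2020).

\bibitem{faithshap} {\sc Tsai, C.-P., Yeh, C.-K., and Ravikumar, P.} Faith-Shap: The faithful Shapley interaction index. {\em Journal of Machine Learning Research 24} (2023).

\bibitem{whitney} {\sc Whitney, H.} On functions with bounded $n$th differences. {\em Journal de Math\'ematiques Pures et Appliqu\'ees 36} (1957).

\end{thebibliography}

\end{document}
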